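# On the Exact Number of k-Occurrences in High-Dimensional Spaces: Small Neighborhoods, Power Laws, and the Largest Hubs

Claude

*Autonomous unpublished manuscript*

## Abstract

The number $N_k$ of $k$-occurrences of a point counts the points that have it among their $k$ nearest neighbors. For $n$ points with $d$ i.i.d. coordinates, Angiulli (2018) gave a closed form for $N_k/n$ and for its distribution, when the distance is Euclidean and $k/n$ is fixed. Its error is additive, so it does not determine the counts when $k=o(n)$. We derive a saddlepoint formula with vanishing *relative* error for every $k=o(n)$, down to $k=1$, and for general additive distances. For bounded or normal data it holds whenever $\log(n/k)=o(d)$, whereas the earlier formula remains accurate for $\log(n/k)=o(d^{1/3})$ and in general no further. For fixed $k$ we obtain two non-degenerate limit laws. A count conditioned to be positive converges to a Sibuya power law, and the largest count, after scaling, converges to a Fréchet law. For the Euclidean distance both indices depend only on the kurtosis.

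**Keywords:** high-dimensional data, reverse nearest neighbors, hubness, saddlepoint approximation, extreme values

## 1. Introduction

In high-dimensional data, a few points appear in very many nearest neighbor lists, while many points appear in none. This aspect of the curse of dimensionality is called *hubness*, and it is measured by the number $N_k$ of $k$-occurrences.

Angiulli (2018) determined $N_k/n$ when the fraction $\varrho=k/n$ is fixed and the dimension grows. In applications, however, $k$ is small and $n$ is large. The average count is $k$, so an error of $o(n)$ can exceed the quantity being estimated. Such an approximation cannot tell how large the largest hub is, how many points are anybody's neighbor, or how the positive counts are distributed.

This work answers these questions with $n$ and $d$ growing together. The main result is a formula for the number of $k$-occurrences of a given point with relative error $o(1)$. It covers Minkowski and other additive distances, and it includes the rare points that become hubs. In a finite sample the formula acquires an explicit Gamma factor, and counts with bounded mean are asymptotically Poisson.

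Two limit laws follow for fixed $k$. For the Euclidean distance and coordinates of kurtosis $\kappa>1$, put

$$\alpha=\frac{2}{2+\sqrt{\kappa+3}},\qquad \gamma=\frac{\sqrt{\kappa-1}}{\sqrt{\kappa-1}+\sqrt{\kappa+3}}.$$

The expected number of points with a positive count is $n^{2\alpha+o(1)}$, and

$$\Pr[N_k=j\mid N_k\ge1]\to\frac{\alpha\,\Gamma(j-\alpha)}{\Gamma(1-\alpha)\,j!}.$$

The largest count has order $n^{2\gamma+o(1)}$ and a Fréchet limit of index $1/\gamma$. These laws hold for bounded or normal data when $\log n=o(d)$. They also hold for any data with finite moments of all orders when $n$ is at most polynomial in $d$.

Section 2 reviews earlier results, and Section 3 fixes notation and assumptions. Section 4 contains the results, Section 5 interprets them in terms of networks, and Section 6 concludes. Technical proofs are in the Appendix.

## 2. Related Work

For fixed $k$, the classical result takes the two limits one after the other.

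**Theorem 1 (Newman et al., 1983, cf. Theorem 7)** *Consider the Euclidean distance and i.i.d. continuous coordinates with finite fourth moment. If first $d\to\infty$ and then $n\to\infty$, then $N_1\to0$ in distribution and its variance diverges.*

Newman and Rinott (1985) extended this statement to additive distances. Radovanović et al. (2010) explained hubs by their proximity to the data mean. Angiulli made that relationship quantitative.

**Theorem 2 (Angiulli, 2018, cf. Theorems 30 and 32)** *Consider the Euclidean distance and centered i.i.d. coordinates with finite moments and kurtosis $\kappa>1$. Fix $\varrho\in(0,1)$ and let $d\to\infty$. With high probability, a point whose squared norm has standard score $z$ is among the $\varrho$-nearest neighbors of a fraction*

$$\Phi\Big(\tfrac12\Phi^{-1}(\varrho)\sqrt{\kappa+3}-\tfrac12z\sqrt{\kappa-1}\Big)+o(1)$$

*of the population, where $\Phi$ is the standard normal cdf. The limiting law of this fraction is obtained by taking $z$ standard normal.*

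That paper suggests that similar formulas hold for other distances. Angiulli (2020) applies the closed form to outlier scores.

Chen (2026) studies a joint limit for normal data with $k=1$ and $d$ proportional to $\log n$. That work determines the growth exponent of the expected number of pairs of edges sharing a vertex. We treat larger dimensions and general distributions, and obtain asymptotic equivalents and limit laws for the counts themselves.

Several of our tools are classical. Lemma 5 is a tail estimate in the tradition of Cramér (1938), Feller (1943) and Statulevičius (1966), proved here in the form we need. Estimating the probability of a ball by exponential tilting, as in Lemma 9, is standard in lossy compression (Dembo and Kontoyiannis, 2002). The law of Sibuya (1979) is known to arise from Poisson counts with power-law intensities, as in the urn scheme of Karlin (1967).

## 3. Notation

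Let $X,Y$ be independent real random variables with a fixed common law $F$. Boldface $\mathbf X,\mathbf Y$ are independent vectors with law $F^{\otimes d}$. Neighbors are ranked by

$$D(\mathbf x,\mathbf y)=\sum_{i=1}^d g(x_i,y_i),$$

where $g\ge0$ is symmetric and $\mathbf E\,g(X,Y)^2<\infty$. The choice $g=|x-y|^p$ gives the Minkowski distances.

Write the Hoeffding decomposition $g(x,y)=\mathbf Eg+g_1(x)+g_1(y)+g_2(x,y)$, where $g_1(x)=\mathbf Eg(x,Y)-\mathbf Eg$. Set

$$\sigma^2=\mathbf Eg_1^2+\mathbf Eg_2^2,\qquad a^2=\frac{\mathbf Eg_1^2}{\sigma^2},\qquad b^2=\frac{\mathbf Eg_2^2}{\sigma^2},\qquad z_{\mathbf x}=\frac{\sum_i g_1(x_i)}{a\sigma\sqrt d}.$$

Thus $a^2+b^2=1$. We assume $a,b>0$. For $g=(x-y)^2$ and centered data, $a^2=(\kappa-1)/(\kappa+3)$, and $z_{\mathbf x}$ is the standard score of the squared norm.

The radius of a $\varrho$-neighborhood and the fraction of reverse neighbors are

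$$r_\varrho(\mathbf y)=\min\{r:\Pr[D(\mathbf X,\mathbf y)\le r]\ge\varrho\},\qquad N_\varrho(\mathbf x)=\Pr[D(\mathbf x,\mathbf Y)\le r_\varrho(\mathbf Y)].$$

In an i.i.d. sample $\mathbf X^{(0)},\dots,\mathbf X^{(n)}$, the count $N_k^{(i)}$ is the number of $j\ne i$ such that fewer than $k$ of the remaining points are strictly closer to $\mathbf X^{(j)}$ than $\mathbf X^{(i)}$ is. We write $N_k=N_k^{(0)}$.

Let $\bar\Phi=1-\Phi$, $u=\bar\Phi^{-1}(\varrho)$ and $L=u^2$. The expression in Theorem 2 is then

$$N_\varrho^\infty(z)=\bar\Phi\big((u+az)/b\big).$$

Unless stated otherwise, $d\to\infty$ and $\varrho\to0$, so that $L\sim2\log(1/\varrho)$. A quantity is *negligible* if it is $O(e^{-AL})$ for every fixed $A$. Positive constants $c,C$ may depend on $F$, $g$ and other fixed parameters. We write $x_+=\max(x,0)$. Uniform statements are proved along arbitrary sequences, passing to subsequences on which bounded parameters converge.

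**Definition 3** *Condition (H) holds in either of the following cases.*

*(H1) There are $K=K_d\ge1$ such that $\delta:=K\sqrt{L/d}\to0$ and $\tau:=dK^{-2}\mathbf E[g^2;\,g>K]$ is negligible. We then put $\tilde g=\min(g,K)$.*

*(H2) $F$ is standard normal, $g=(x-y)^2$, and $\delta:=\sqrt{L/d}\to0$. We then put $\tilde g=g$ and $\tau=0$.*

The main examples are as follows.

- For bounded $g$, and for normal data with the Euclidean distance, (H) holds when $L=o(d)$. Moreover, $\delta L\to0$ when $L=o(d^{1/3})$.
- If $g$ has finite moments of all orders and $L=O(\log d)$, then $K=d^{1/4}$ gives (H1) and $\delta L\to0$.

## 4. Results

Section 4.1 develops tail estimates, and Section 4.2 applies them to the neighborhood radius. Section 4.3 proves the main formula and the associated distribution. Section 4.4 treats finite samples, and Section 4.5 examines the sharpness of the ranges. Condition (H) is assumed unless stated otherwise.

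### 4.1 On the Tails of the Distribution of Distances

Under (H1), call a complex function $f$ on $\mathbb R$ *admissible* if it is bounded and measurable, and set $\|f\|=\sup|f|$. Under (H2), call it admissible if it is a polynomial of degree at most two, and let $\|f\|$ be the modulus of its quadratic coefficient. In both cases, for $\|f\|\le c$,

$$\log\mathbf Ee^{f(X)}=\mathbf Ef+\tfrac12\mathbf E(f-\mathbf Ef)^2+O\big(\|f\|\,\mathbf E|f-\mathbf Ef|^2\big).\tag{1}$$

Under (H1) this is Taylor's formula. Under (H2) it follows from

$$\log\mathbf Ee^{c_1X+c_2X^2}=-\tfrac12\log(1-2c_2)+\frac{c_1^2}{2(1-2c_2)}.\tag{2}$$

**Definition 4** *A real variable $T=\mathrm{const}+\sum_i f_i(X_i)$, with admissible $f_i$, is* regular *if $\max_i\|f_i\|=O(\delta)$ and $\operatorname{Var}T=O(L)$. Its* signed root *is*

$$W_T(y)=\operatorname{sgn}(y-\mathbf ET)\Big(2\sup_{r\in\mathbb R}\big(ry-\log\mathbf Ee^{rT}\big)\Big)^{1/2}.$$

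Let $T,T'$ be regular. By (1), $\log\mathbf Ee^{rT+r'T'}$ is analytic for $|r|,|r'|\le c/\delta$. There it differs from its quadratic Taylor polynomial by $O(L/\delta^2)$. After decreasing $c$, Cauchy's estimates give

$$\text{all third derivatives of }\log\mathbf Ee^{rT+r'T'}\text{ are }O(\delta L)\text{ for }|r|,|r'|\le c/\delta.\tag{3}$$

Chernoff's bound then gives

$$\Pr[|T-\mathbf ET|>y]\le2e^{-cy^2/L}\qquad(0\le y\le L/\delta).\tag{4}$$

**Lemma 5** *Let $T$ be regular with variance $V\ge cL$. Uniformly for $y-\mathbf ET=O(L)$, the supremum defining $W_T(y)$ is attained at $r=(1+O(\delta))(y-\mathbf ET)/V$, and*

$$W_T(y)=(1+O(\delta))\frac{y-\mathbf ET}{\sqrt V}.$$

*Moreover, $\Pr[T\ge y+y']\sim e^{-r_+y'}\,\bar\Phi(W_T(y))$ uniformly for bounded $y'$.*

**Proof of Lemma 5.** See the appendix. ∎

The neighborhood radius is not a sum over coordinates, but it is close to an optimized sum. The next lemma shows that the optimizer can be replaced by a deterministic value, at the cost of a factor $1+o(1)$ in tail probabilities.

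**Lemma 6** *Let $\Theta\subset\mathbb R^m$ be a fixed compact box, and let $T_\theta$ be sums whose terms depend analytically on $\theta\in\Theta$. Suppose that, uniformly in $\theta$, the variables $T_\theta$ and $\delta^{-1}\partial_jT_\theta$ are regular, and*

$$\mathbf ET_\theta/L\to f(\theta),\qquad \mathbf E\nabla T_\theta/L\to\nabla f(\theta),\qquad \operatorname{Var}T_\theta/L\to V_0>0.$$

*Suppose that $f(\theta)=\sum_jf_j(\theta_j)$, where each $f_j'$ is continuous, strictly monotone, and zero at an interior point $\theta_j^0$. Put $r^0=-f(\theta^0)/V_0$.*

*Then there are deterministic $\theta^*\to\theta^0$, with $\mathbf E\nabla T_{\theta^*}=O(\delta L)$, having the following property. If a random variable $H$ satisfies*

$$|H-T_{\theta^*}|\le C|\nabla T_{\theta^*}|^2/L+o(1)$$

*outside an event of negligible probability, then uniformly for bounded $y$,*

$$\Pr[H\ge y]\sim e^{-r^0_+y}\,\bar\Phi\big(W_{T_{\theta^*}}(0)\big).$$

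**Proof of Lemma 6.** See the appendix. ∎

To apply these lemmas, we turn distances into similarity scores. Put $\epsilon=u/(\sigma\sqrt d)$ and

$$\zeta(x,y)=\epsilon\big(\mathbf E\tilde g(X,y)-\tilde g(x,y)\big),\qquad S(\mathbf x,\mathbf y)=\sum_i\zeta(x_i,y_i).$$

Let $\hat S(\mathbf x,\mathbf y)=\epsilon\big(\sum_i\mathbf E\tilde g(X,y_i)-D(\mathbf x,\mathbf y)\big)$ be the corresponding score of the untruncated distance. Set

$$\omega_1(y)=\operatorname{Var}\zeta(X,y),\qquad\omega_2(x)=\operatorname{Var}\zeta(x,Y),\qquad\Omega=\omega_1+\omega_2+\epsilon^2.$$

Under (H1), $|\zeta|\le C\delta$, $\Omega\le C\delta^2$ and $\mathbf E\Omega\le C\epsilon^2$. Under (H2), $\zeta=\epsilon(1-x^2+2xy)$ and $\Omega(x)\le C\epsilon^2(1+x^2)$. In both cases, for admissible $f$,

$$|f|\le C\Omega\quad\Longrightarrow\quad\|f\|=O(\delta^2),\quad\mathbf E|f|^2=O(\delta^2\epsilon^2).\tag{5}$$

In particular, $\delta^{-1}\sum_if(X_i)$ is regular for such a real $f$.

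Fix $\eta\to0$ with $\eta/\delta\to\infty$ and $\eta\ge\tau^{1/4}$. When $\delta L\to0$, choose it so that also $\eta L\to0$.

**Definition 7** *A pair $(\mathbf x,\mathbf y)$ is* good *if the following conditions hold, also with $\mathbf x$ and $\mathbf y$ exchanged.*

*(G1) $\hat S(\mathbf x,\mathbf y)=S(\mathbf x,\mathbf y)$ and $|\mathbf ES(\mathbf x,\mathbf Y)+auz_{\mathbf x}|\le\eta$.*

*(G2) The quantities*

$$\operatorname{Var}S(\mathbf X,\mathbf y),\quad\operatorname{Var}S(\mathbf x,\mathbf X),\quad\operatorname{Cov}\big(S(\mathbf X,\mathbf x),S(\mathbf X,\mathbf y)\big),\quad\operatorname{Cov}\big(S(\mathbf x,\mathbf X),S(\mathbf X,\mathbf y)\big)$$

*are within $\eta L$ of $L$, $b^2L$, $a^2L$ and $0$, respectively.*

*Let $\tau'=\Pr[(\mathbf X,\mathbf Y)\text{ is not good}]$. A point $\mathbf x$ is* typical *if $\Pr[(\mathbf x,\mathbf Y)\text{ is not good}]\le\sqrt{\tau'}$. The set $\mathcal T_A$ consists of the typical points with $|z_{\mathbf x}|\le Au$.*

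**Lemma 8** *Both $\tau'$ and $\Pr[\mathbf X\text{ is not typical}]$ are negligible. For fixed $A\ge1$ and large $d$, $\Pr[\mathbf X\notin\mathcal T_A]\le3e^{-cA^2L}$, with $c$ independent of $A$.*

**Proof of Lemma 8.** See the appendix. ∎

A typical point belongs to a good pair, so it satisfies the one-point conditions in (G1) and (G2). For fixed $k$, $\varrho=k/n$ and large $A$, the whole sample lies in $\mathcal T_A$ with probability tending to one.

Replacing $u$ by $u'\sim u$ only rescales the scores by $u'/u$. Hence the same typical points can be used at all such levels.

### 4.2 On the Distribution of Nearest Neighbors

Let $R_\varrho(\mathbf y)$ be the value of $\hat S(\cdot,\mathbf y)$ at distance $r_\varrho(\mathbf y)$. Then

$$N_\varrho(\mathbf x)=\Pr[\hat S(\mathbf x,\mathbf Y)\ge R_\varrho(\mathbf Y)].$$

Define $m_t(y)=t^{-1}\log\mathbf Ee^{t\zeta(X,y)}$. By (1), for bounded complex $t$,

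$$m_t(y)=\tfrac t2\omega_1(y)+O(\delta\Omega(y)).\tag{6}$$

By Cauchy's estimates, the first two derivatives of the remainder obey the same bound. The function $m_t$ and its $t$-derivatives are admissible, by (2) in case (H2).

**Lemma 9** *Uniformly for typical $\mathbf y$ and bounded $\lambda$,*

$$R_{\varrho e^\lambda}(\mathbf y)=\min_{1/2\le t\le2}\Big\{\frac L{2t}+\sum_im_t(y_i)\Big\}-\lambda+o(1).$$

*The minimum equals $L(1+O(\eta))$.*

**Proof of Lemma 9.** The sum $T=S(\mathbf X,\mathbf y)$ is regular and centered, with variance $L(1+O(\eta))$. Let $R^*$ solve $W_T(R^*)=u$. By Lemma 5, $R^*=L(1+O(\eta))$, and

$$tR^*-t\sum_im_t(y_i)\le L/2\qquad(t>0),$$

with equality at some $t=1+O(\eta)$. Thus $R^*$ is the stated minimum.

Lemma 5 also gives $\Pr[T\ge R^*-\lambda]\sim\varrho e^\lambda$ for bounded $\lambda$. Replacing $S$ by $\hat S$ changes this probability by a negligible amount. The claim follows by monotonicity in $\lambda$. ∎

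### 4.3 On the Distribution of Reverse Nearest Neighbors

Define, using continuity at $s=0$,

$$\psi_{t,s}(x)=\frac1s\log\mathbf E\,e^{s(\zeta(x,Y)-m_t(Y))},\qquad\Psi_{\mathbf x}(t,s)=\sum_i\psi_{t,s}(x_i)-\frac L{2t},$$

$$v(\mathbf x)=\min_{1/2\le t\le2}\ \operatorname{sgn}\big(-\Psi_{\mathbf x}(t,0)\big)\Big(2\sup_{s\in\mathbb R}\big(-s\Psi_{\mathbf x}(t,s)\big)\Big)^{1/2}.$$

In any dimension, $v(\mathbf x)$ involves only integrals against $F$ and an optimization over two scalars. Put

$$s_{\mathbf x}=\frac{(1+az_{\mathbf x}/u)_+}{b^2}.$$

**Theorem 10** *Assume (H) and fix $A$. Uniformly for $\mathbf x\in\mathcal T_A$ and bounded $\lambda$:*

*(i) $N_{\varrho e^\lambda}(\mathbf x)\sim e^{\lambda s_{\mathbf x}}\,\bar\Phi(v(\mathbf x))$.*

*(ii) $\log N_\varrho(\mathbf x)=\log N^\infty_\varrho(z_{\mathbf x})+O(\eta L)+o(1)=-\tfrac12b^2s_{\mathbf x}^2L+o(L)$.*

*In particular, $N_\varrho(\mathbf x)\sim N^\infty_\varrho(z_{\mathbf x})$ when $\delta L\to0$.*

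**Proof of Theorem 10.** We may assume $z_{\mathbf x}/u\to\bar z$. For $t\in[1/2,2]$ let

$$T_t=S(\mathbf x,\mathbf Y)-\frac L{2t}-\sum_im_t(Y_i).$$

Then $\log\mathbf Ee^{sT_t}=s\Psi_{\mathbf x}(t,s)$, so $v(\mathbf x)=\min_tW_{T_t}(0)$.

By (5), (6) and typicality, $T_t$ and $\delta^{-1}\partial_tT_t$ are regular, and

$$\mathbf ET_t=-auz_{\mathbf x}-L\Big(\frac1{2t}+\frac t2\Big)+O(\eta L),\qquad\operatorname{Var}T_t=b^2L+O(\eta L).\tag{7}$$

The first expansion can be differentiated in $t$ with the same error. Lemma 6 therefore applies with $f(t)=-a\bar z-1/(2t)-t/2$ and $V_0=b^2$. It provides $t^*\to1$, and $r^0_+=\lim s_{\mathbf x}$.

When $\mathbf Y$ is typical, (6) gives $\partial_t^2T_t=-L(t^{-3}+o(1))$. Hence

$$0\le\max_tT_t-T_{t^*}\le C(\partial_tT_{t^*})^2/L.$$

By Lemma 9, outside an event of negligible probability,

$$H:=\hat S(\mathbf x,\mathbf Y)-R_{\varrho e^\lambda}(\mathbf Y)-\lambda=\max_tT_t+o(1).$$

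Lemma 6 now yields

$$N_{\varrho e^\lambda}(\mathbf x)=\Pr[H\ge-\lambda]\sim e^{\lambda s_{\mathbf x}}\bar\Phi(W_{T_{t^*}}(0)).$$

It remains to replace $t^*$ by the minimizer in $v(\mathbf x)$. By Lemmas 5 and 6, uniformly in $t$,

$$\bar\Phi(W_{T_t}(0))\sim\Pr[T_t\ge0]\le\Pr[\max_{t'}T_{t'}\ge0]\sim\bar\Phi(W_{T_{t^*}}(0)).$$

So $\bar\Phi(v(\mathbf x))\sim\bar\Phi(W_{T_{t^*}}(0))$, which proves (i).

Finally, (7) and Lemma 5 give $v(\mathbf x)=(u+az_{\mathbf x})/b+O(\eta u)$. Since $|(\log\bar\Phi)'(w)|\le C(1+|w|)$, part (ii) follows. ∎

The remaining case of fixed $\varrho$ is simpler and needs only $\mathbf Eg^2<\infty$. By the strong law and Lindeberg's theorem, for almost every coordinate sequence $\mathbf y$,

$$r_\varrho(\mathbf y)=\mathbf ED(\mathbf X,\mathbf y)-(u+o(1))\sigma\sqrt d.$$

Likewise, for almost every $\mathbf x$, the sum $\sum_ig_2(x_i,Y_i)/(b\sigma\sqrt d)$ is asymptotically standard normal. Since $D(\mathbf x,\mathbf y)-\mathbf ED(\mathbf X,\mathbf y)=\sum_i(g_1(x_i)+g_2(x_i,y_i))$, we get $N_\varrho(\mathbf x)-N_\varrho^\infty(z_{\mathbf x})\to0$. Thus Theorem 2 itself extends to additive distances.

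We next consider the tail $G(p)=\Pr[N_\varrho(\mathbf X)>p]$. Define the non-increasing function

$$\beta(\nu)=\frac{b\,(1-b\nu)_+}{a^2\nu}\qquad(\nu>0).$$

**Theorem 11** *Assume (H). Let $p=\bar\Phi(w)$, where $w/u\to\nu\in(0,\infty)$. Then:*

*(i) $G(pe^\lambda)\sim e^{-\lambda\beta(\nu)}G(p)$ uniformly for bounded $\lambda$.*

*(ii) $\log G(p)=\log\bar\Phi\big((u-bw)/a\big)+O(\eta L)+o(1)$.*

*In particular, $G(p)\sim\bar\Phi((u-bw)/a)$ when $\delta L\to0$.*

**Proof of Theorem 11.** By (5) and (6), $\mathbf E|m_t(Y)|^2=O(\delta^2\epsilon^2)$. So (1) and the Cauchy–Schwarz inequality give, for bounded complex $t,s$,

$$\psi_{t,s}(x)=\mathbf E\zeta(x,Y)-\tfrac t2\mathbf E\omega_1(Y)+\tfrac s2\omega_2(x)+O(\delta\Omega(x)).\tag{8}$$

The first and second derivatives of the remainder obey the same bound. All these functions of $x$ are admissible, by (2) in case (H2).

Let $s^0=\nu/b$, $\Theta=[1/2,2]\times[s^0/2,2s^0]$, and

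$$Q_{t,s}=\frac{w^2}{2s}+\Psi_{\mathbf X}(t,s).$$

By (5) and (8), $Q_{t,s}$ and the components of $\delta^{-1}\nabla Q_{t,s}$ are regular. Moreover, $\operatorname{Var}Q_{t,s}=a^2L+O(\eta L)$, and

$$\mathbf EQ_{t,s}=\frac{w^2}{2s}+\frac{b^2Ls}2-\frac L{2t}-\frac{Lt}2+O(\eta L).\tag{9}$$

This expansion can be differentiated with the same error. Lemma 6 applies with $\theta^0=(1,s^0)$ and $r^0=(1-b\nu)/a^2$.

Since $\mathbf E\nabla Q_{\theta^*}=O(\delta L)$, we have $\theta^*=(t^*,s^*)=(1,w/(bu))+O(\eta)$. Hence (9) and Lemma 5 give

$$W:=W_{Q_{\theta^*}}(0)=(u-bw)/a+O(\eta u).\tag{10}$$

Put $w_\lambda=\sqrt{w^2-2\lambda}$, so that $\bar\Phi(w_\lambda)\sim pe^\lambda$. By the definition of $v$,

$$v(\mathbf X)\le w_\lambda\iff\max_t\,\inf_{s>0}\,(Q_{t,s}-\lambda/s)\ge0.$$

Suppose that $\mathbf X$ is typical. The function $Q_{t,s}-\lambda/s$ is convex in $1/s$, because $s\Psi_{\mathbf X}(t,s)$ is convex in $s$. By (8), its $s$-derivative changes sign in $[s^0/2,2s^0]$. The infimum is therefore attained in that interval.

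On $\Theta$, its second derivatives in $t$ and in $s$ are $-L(t^{-3}+o(1))$ and $L(\nu^2s^{-3}+o(1))$. Bound the max–min above by fixing $s=s^*$, and below by fixing $t=t^*$. This gives

$$\Big|\max_t\min_s(Q_{t,s}-\lambda/s)+\lambda/s^*-Q_{\theta^*}\Big|\le C\big(|\nabla Q_{\theta^*}|^2+1\big)/L.$$

As $r^0_+/s^0=\beta(\nu)$, Lemma 6 yields

$$\Pr[v(\mathbf X)\le w_\lambda]\sim e^{-\lambda\beta(\nu)}\bar\Phi(W).$$

Fix $\chi>0$. By Theorem 10, on $\mathcal T_A$ and for large $d$,

$$\{v\le w_{\lambda+\chi}\}\subset\{N_\varrho>pe^\lambda\}\subset\{v\le w_{\lambda-\chi}\}.$$

For large fixed $A$, the complement of $\mathcal T_A$ has probability $o(\bar\Phi(W))$. Letting $\chi\to0$, we obtain $G(pe^\lambda)\sim e^{-\lambda\beta(\nu)}\bar\Phi(W)$. Together with (10), this proves both parts. ∎

### 4.4 On the Distribution of k-Occurrences in Finite Samples

From now on, $\varrho=k/n$. In a finite sample the neighborhood radius is random, and for small $k$ this changes the count by a constant factor. Define

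$$c_k(s)=\frac{\Gamma(k+s)}{\Gamma(k)\,k^s},\qquad\mu(\mathbf x)=c_k(s_{\mathbf x})\,n\,\bar\Phi(v(\mathbf x)).$$

**Theorem 12** *Let $1\le k=o(n)$, assume (H), and fix $A$. Condition on $\mathbf X^{(0)}=\mathbf x$, along any sequence $\mathbf x\in\mathcal T_A$.*

*(i) If $\mu(\mathbf x)\to\infty$, then $N_k/\mu(\mathbf x)\to1$ in probability.*

*(ii) If $\mu(\mathbf x)\to\mu_0<\infty$, then $N_k$ converges in distribution to a Poisson variable of mean $\mu_0$.*

*(iii) If $k\le\log^2n$, then $\mathbf E[N_k(N_k-1)\cdots(N_k-q+1)]\sim\mu(\mathbf x)^q$ for each fixed $q\ge1$.*

**Proof of Theorem 12.** See the appendix. ∎

We can now describe the positive counts that the degenerate limit of Theorem 1 leaves out. Put

$$\alpha=\frac b{1+b},\qquad\gamma=\frac a{1+a}.$$

**Theorem 13** *Fix $k$, and let $n,d\to\infty$ under (H).*

*(i) $n\Pr[N_k\ge1]=n^{2\alpha+o(1)}$, and for every $j\ge1$,*

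$$\Pr[N_k=j\mid N_k\ge1]\to\frac{\alpha\,\Gamma(j-\alpha)}{\Gamma(1-\alpha)\,j!}.$$

*(ii) If $h\to\infty$ and $h=n^{1-\nu^2+o(1)}$ with $0<\nu\le1$, then*

$$\Pr[N_k>h]\sim c_k(\nu/b)^{\beta(\nu)}\,G(h/n).$$

*(iii) Let $N_{(1)}\ge N_{(2)}\ge\cdots$ be the ordered counts of the sample. There are deterministic $h_n=n^{2\gamma+o(1)}$ such that, jointly for finitely many $j$,*

$$N_{(j)}/h_n\to(\xi_1+\dots+\xi_j)^{-\gamma}$$

*in distribution, where the $\xi_i$ are independent standard exponential variables. In particular, $\Pr[N_{(1)}\le yh_n]\to\exp(-y^{-1/\gamma})$ for $y>0$.*

*(iv) If also $\delta L\to0$, then*

$$h_n\sim\frac{\Gamma(k+1-\gamma)}{\Gamma(k)\sqrt{1-2\gamma}}\Big(\frac{n^2}{4\pi\log n}\Big)^{\gamma},$$

$$n\Pr[N_k\ge1]\sim\frac{\Gamma(1-\alpha)}{\sqrt{1-2\alpha}}\Big(\frac{\Gamma(k+1/b)}{\Gamma(k)}\cdot\frac{n^2}{4\pi\log n}\Big)^{\alpha}.$$

**Proof of Theorem 13.** Let $M=nN_\varrho(\mathbf X^{(0)})$ and $G_n(h)=\Pr[M>h]$. Take $h=n^{1-\nu^2+o(1)}$ with $0<\nu\le1$. Write $\beta=\beta(\nu)>0$ and $c_*=c_k(\nu/b)$. Theorem 11 gives, for fixed $y>0$,

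$$G_n(h)=n^{-(1-b\nu)^2/a^2+o(1)},\qquad G_n(yh)/G_n(h)\to y^{-\beta}.\tag{11}$$

Choose $A$ so large that $\Pr[\mathbf X^{(0)}\notin\mathcal T_A]=o(G_n(h))$, and discard this event. For small fixed $y$, consider three ranges of $M$.

*Upper range, $M>h/y$.* Its probability is $(y^\beta+o(1))G_n(h)$.

*Middle range, $yh\le M\le h/y$.* Here Theorem 10 gives $s_{\mathbf x}\to\nu/b$ and $\mu\sim c_*M$, uniformly.

*Lower range, $M<yh$.* Take an integer $q>\beta$, a number $\beta'\in(\beta,q)$, and $A'=1+a^{-2}$. Since $\beta(\cdot)$ is non-increasing, Theorem 11 gives $G_n(h'/2)\le2^{\beta'}G_n(h')$ for all $h'\in[n^{-A'}h,h]$ and large $n$. Iterating this bound,

$$\mathbf E[(M/h)^q;\,M<yh]\le\int_0^yq\,t^{q-1}G_n(th)\,dt\le n^{-A'}+Cy^{q-\beta'}G_n(h).\tag{12}$$

Here $n^{-A'}=o(G_n(h))$. By Theorem 12(iii), the $q$-th factorial moment of $N_k$ given $\mathbf X^{(0)}$ is at most $CM^q$.

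For (i), take $h=\nu=1$. Then $\beta=\alpha<1$, so $q=1$ is allowed. By Markov's inequality and (12), the two outer ranges contribute at most $(Cy^c+o(1))G_n(1)$ to $\Pr[N_k\ge1]$. In the middle range, use (11) and Theorem 12(ii). Letting $y\to0$,

$$\frac{\Pr[N_k=j]}{G_n(1)}\to\int_0^\infty e^{-c_*t}\frac{(c_*t)^j}{j!}\,\alpha t^{-\alpha-1}dt=c_*^\alpha\,\frac{\alpha\Gamma(j-\alpha)}{j!},$$

$$\frac{\Pr[N_k\ge1]}{G_n(1)}\to\int_0^\infty(1-e^{-c_*t})\,\alpha t^{-\alpha-1}dt=c_*^\alpha\,\Gamma(1-\alpha).\tag{13}$$

Since $(1-b)^2/a^2=1-2\alpha$, part (i) follows.

For (ii), let $h\to\infty$. Markov's inequality for the $q$-th factorial moment and (12) again bound the contribution of the outer ranges by $(Cy^c+o(1))G_n(h)$. In the middle range, $N_k/(c_*M)\to1$ in conditional probability, uniformly. By (11), for small fixed $\chi$, the event $|c_*M/h-1|\le\chi$ has probability $(O(\chi)+o(1))G_n(h)$. Letting $\chi,y\to0$, we obtain

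$$\Pr\big[\{N_k>h\}\,\triangle\,\{c_*M>h\}\big]=o(G_n(h)).\tag{14}$$

With (11), this proves (ii).

For (iii), take $\nu=(1-a)/b$. Then $1-\nu^2=2\gamma$, $\beta=1/\gamma$ and $\nu/b=1-\gamma$. Let $h^*=\inf\{h:G_n(h)\le1/n\}$. By (11),

$$h^*=n^{2\gamma+o(1)},\qquad nG_n(yh^*)\to y^{-1/\gamma}.$$

The variables $M^{(i)}=nN_\varrho(\mathbf X^{(i)})$ are i.i.d. Their numbers of exceedances of the levels $yh^*$ therefore converge jointly to those of a Poisson process with mean $y^{-1/\gamma}$ above $y$. The ordered points of this process are $(\xi_1+\dots+\xi_j)^{-\gamma}$.

Set $h_n=c_k(1-\gamma)h^*$. By (14) and a union bound, for each fixed $y$, the sets $\{i:N_k^{(i)}>yh_n\}$ and $\{i:M^{(i)}>yh^*\}$ coincide with probability tending to one. This proves (iii).

For (iv), let $u_1=\bar\Phi^{-1}(1/n)$. Theorem 11 gives

$$h^*\sim n\bar\Phi\big((u-au_1)/b\big),\qquad G_n(1)\sim\bar\Phi\big((u-bu_1)/a\big).$$

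By Mills' ratio, $u=u_1-(\log k+o(1))/u_1$, and for fixed $t>0$,

$$\bar\Phi(tu_1)\sim t^{-1}n^{-t^2}(4\pi\log n)^{(t^2-1)/2}.$$

Apply this with $t=\sqrt{1-2\gamma}$ and $t=\sqrt{1-2\alpha}$. The shift from $u_1$ to $u$ contributes the factors $k^{1-\gamma}$ and $k^{\alpha/b}$, respectively. Substituting into $h_n=c_k(1-\gamma)h^*$ and (13) gives the two formulas. ∎

For example, normal data with the Euclidean distance have $\alpha=\sqrt6-2$, and their largest hub has size $n^{\sqrt3-1+o(1)}$.

### 4.5 Sharpness of the Ranges

The formula of Theorem 2 can lose its accuracy as soon as $L$ has order $d^{1/3}$. Also, the condition $\log n=o(d)$ in Theorem 13 cannot be weakened to $\log n=O(d)$.

**Proposition 14** *Consider standard normal data and the Euclidean distance.*

*(i) If $L=o(d)$, then for typical $\mathbf x$ with $z_{\mathbf x}=O(1)$,*

$$\log\frac{N_\varrho(\mathbf x)}{N_\varrho^\infty(z_{\mathbf x})}=\Big(\frac4{3\sqrt6}+o(1)\Big)\frac{L^{3/2}}{\sqrt d}+o(1).$$

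*Thus the ratio tends to one if and only if $L=o(d^{1/3})$.*

*(ii) If $\log n\ge3d$, a range excluded by (H), the conclusion of Theorem 13(iii) is false.*

**Proof of Proposition 14.** See the appendix. ∎

## 5. Relationship with Hubness in Network Science

The count $N_k$ is the in-degree in the directed $k$-nearest neighbor graph. Aucouturier and Pachet (2008) observed scale-free counts in audio retrieval. Angiulli (2018) found that the closed form fits the in-degrees of several real networks.

Our results give a precise sense in which the graph is scale-free. The limiting probabilities in Theorem 13(i) decay as $j^{-1-\alpha}$ and do not depend on $k$. At a growing scale $h=n^{1-\nu^2+o(1)}$, Theorems 11 and 13 give

$$\Pr[N_k>yh\mid N_k>h]\to y^{-\beta(\nu)}\qquad(y\ge1).$$

So there is a power law at each such scale, but its index changes with the scale. It rises from $\alpha<1/2$ at the smallest degrees to $1/\gamma>2$ at the largest hubs.

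## 6. Concluding Discussion

We have determined the number of $k$-occurrences with vanishing relative error for small neighborhoods and additive distances, with sample size and dimension growing together. This precision yields the Sibuya law of the positive counts and the Fréchet law of the largest hub. Both laws depend on the data and the distance only through the parameter $a$.

The results are asymptotic and concern i.i.d. coordinates. Condition (H) is sufficient, and we do not claim that its tail requirement is necessary. Dependent or non-identically distributed coordinates, and dimensions of order $\log n$ or smaller, are not treated here.

## Appendix A. Proofs

**Proof of Lemma 5.** We first prove a normal approximation that is also used for Lemma 6. Let $T'$ be regular, let $r,r'$ be bounded reals, and let $P_{r,r'}$ have density proportional to $e^{rT+r'T'}$. By (3), the variance of $T$ under this law is $V(1+O(\delta))$. The characteristic function $\varphi$ of the standardized variable $Z$ satisfies

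$$\log\varphi(\xi)=-\xi^2/2+O(\delta|\xi|^3/\sqrt L)\qquad(|\xi|\le R:=c\sqrt L/\delta).$$

For small $c$, Esseen's smoothing inequality (Feller, 1971, Section XVI.3) gives

$$\sup_x|P_{r,r'}[Z\le x]-\Phi(x)|\le C\int_{-R}^R\frac{|\varphi(\xi)-e^{-\xi^2/2}|}{|\xi|}\,d\xi+\frac CR=O\Big(\frac{\delta}{\sqrt L}\Big).\tag{15}$$

Let $\Lambda(r)=\log\mathbf Ee^{rT}$. On bounded sets, $\Lambda''=V(1+O(\delta))$. So the solution of $\Lambda'(r)=y$ has the stated form. The identity $W_T(y)^2/2=\int_0^rt\Lambda''(t)\,dt$ gives the stated form of $W=W_T(y)$.

If $r\ge0$, then with $\mathbf E_r$ denoting expectation under $P_{r,0}$,

$$\Pr[T\ge y]=e^{-W^2/2}\,\mathbf E_r[e^{-r(T-y)};\,T\ge y].$$

The function of $T$ inside the expectation has total variation at most two. By (15), the expectation equals

$$\mathcal M\big(r\sqrt{\Lambda''(r)}\big)+O(\delta/\sqrt L),\qquad\text{where }\mathcal M(w)=e^{w^2/2}\bar\Phi(w).$$

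For $w\ge0$, we have $\mathcal M(w)\asymp(1+w)^{-1}$ and $|(\log\mathcal M)'(w)|\le C/(1+w)$. Since $r\sqrt{\Lambda''(r)}=W(1+O(\delta))=O(\sqrt L)$, it follows that $\Pr[T\ge y]\sim\bar\Phi(W)$. The same argument applies to $\Pr[T>y]$. For $r<0$, apply it to $-T$ and take complements.

Finally, $W_T'(y)=r/W=(1+O(\delta))/\sqrt V$ and $-(\log\bar\Phi)'(w)=w_++O(1)$. A bounded shift $y'$ therefore changes $\log\bar\Phi(W_T(y))$ by $-r_+y'+o(1)$. ∎

**Proof of Lemma 6.** Let $\mathbf E_r$ denote expectation under the tilt $e^{rT_\theta}$. By (3), for bounded $r$,

$$\mathbf E_rT_\theta=L(f(\theta)+V_0r+o(1)),\qquad\mathbf E_r\nabla T_\theta=\mathbf E\nabla T_\theta+O(\delta L).$$

The Poincaré–Miranda theorem states that a continuous map from a box in $\mathbb R^{m+1}$ to $\mathbb R^{m+1}$ has a zero if each component has opposite signs on the corresponding pair of faces. Apply it to $(\mathbf E_r\nabla T_\theta,\mathbf E_rT_\theta)$ on $\Theta\times[-C,C]$, with $C$ large. This gives a zero $(\theta^*,r)$. It necessarily converges to $(\theta^0,r^0)$, and $\mathbf E\nabla T_{\theta^*}=O(\delta L)$.

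Write $T=T_{\theta^*}$ and $W=W_T(0)$, and put

$$U_i=\delta^{-1}\partial_iT_{\theta^*},\qquad U=\max_i|U_i|,\qquad J=\min(U^2/L,\,U).$$

Since $\mathbf EU_i=O(L)$, (4) shows that $U\le L/\delta$ outside an event of negligible probability. When this bound holds, $\delta^2U^2/L\le\delta J$. Hence there is a deterministic $\chi\to0$, with $\chi\ge\delta$, such that $|H-T|\le\chi(1+J)$ outside an event of negligible probability.

Apart from that event, $\{H\ge y\}$ and $\{T\ge y\}$ can differ only if, for some integer $j\ge0$,

$$J\ge j\qquad\text{and}\qquad|T-y|\le\chi(j+2).\tag{16}$$

If $J\ge j$, then some $U'\in\{\pm U_1,\dots,\pm U_m\}$ is at least $\max(\sqrt{jL},j)$. Put $r'=c_0\min(1,\sqrt{j/L})$, so that $r'U'\ge c_0j$ on this event. Since $\mathbf E_rT=\mathbf E_rU'=0$, (3) gives

$$\log\mathbf Ee^{rT+r'U'}\le-W^2/2+CLr'^2\le-W^2/2+c_0j/2$$

for a small fixed $c_0$.

Change measure to $P_{r,r'}$, and use (15) for the interval in (16). Summing over the choices of $U'$, the probability of (16) is at most

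$$C\exp\Big(-\frac{W^2}2-\frac{c_0j}2+C\chi(j+2)\Big)\frac{\chi(j+2)}{\sqrt L}.$$

The sum over $j$ is $O(\chi e^{-W^2/2}/\sqrt L)$. Because $|W|=O(\sqrt L)$, this sum and every negligible quantity are $o(\bar\Phi(W))$. Lemma 5 applied to $T$ completes the proof. ∎

**Proof of Lemma 8.** By (H), both $d\Pr[g\ne\tilde g]$ and $\mathbf E(g-\tilde g)^2$ are at most $\tau$ for large $d$. So $\Pr[\hat S\ne S]\le\tau$.

The Hoeffding decomposition of $\tilde g$ gives $\zeta(x,y)=-\epsilon(\tilde g_1(x)+\tilde g_2(x,y))$. Hence

$$\mathbf ES(\mathbf x,\mathbf Y)+auz_{\mathbf x}=\epsilon\sum_i(g_1-\tilde g_1)(x_i).$$

For random $\mathbf x$, this sum is centered with variance $O(L\tau)$. By Chebyshev's inequality, (G1) fails with probability $O(L\sqrt\tau)$.

Each quantity in (G2), evaluated at a random pair, is a sum of i.i.d. terms bounded in modulus by $\Omega(X_i)+\Omega(Y_i)$. By the same decomposition, the four means are $L$, $b^2L$, $a^2L$ and $0$, up to $O(L\sqrt\tau)=o(\eta L)$.

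Under (H1) the terms are $O(\delta^2)$, with total variance $O(\delta^2L)$. Under (H2) they are subexponential at scale $O(L/d)$. In both cases, Bernstein's inequality bounds the failure probability by $C\exp(-cL\eta^2/\delta^2)$. Thus $\tau'$ is negligible. By Markov's inequality, atypical points have probability at most $\sqrt{\tau'}$.

The last claim follows from (G1) and from (4), applied to the regular centered sum $\epsilon\sum_i\tilde g_1(X_i)$. ∎

**Proof of Theorem 12.** Write $\mathbf Y_j=\mathbf X^{(j)}$, $s=s_{\mathbf x}$ and $\mu=\mu(\mathbf x)$. The index $j$ is counted in $N_k$ exactly when $D(\mathbf x,\mathbf Y_j)$ is at most the $k$-th smallest distance from $\mathbf Y_j$ to the other $n-1$ random points. Given $\mathbf Y_j$, that distance has the law of $r_B(\mathbf Y_j)$, where $B$ is an independent $\mathrm{Beta}(k,n-k)$ variable. This quantile representation is valid also with ties.

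*Case $k>\log^2n$.* Put $\chi=(\log n)^{-1/3}$. Binomial tail bounds give

$$\Pr[|\log(B/\varrho)|>\chi]\le2e^{-c\chi^2k}=o(1/n).$$

So, with probability tending to one, $N_k$ lies between the two counts

$$\#\{j:D(\mathbf x,\mathbf Y_j)\le r_{\varrho e^{\pm\chi}}(\mathbf Y_j)\}.$$

These are binomial. Their means are asymptotic to $\mu$, by Theorem 10 and because $c_k(s)\to1$. Parts (i) and (ii) follow.

*Case $k\le\log^2n$.* It suffices to prove (iii). Chebyshev's inequality then gives (i), and the method of moments gives (ii).

Now $L\sim2\log n$. Put $\varrho^+=(\log^4n)/n$ and $P_0=e^{-b^2s^2L/2}\ge n^{-C}$. By Theorem 10(ii), both $N_\varrho(\mathbf x)$ and $N_{\varrho^+}(\mathbf x)$ equal $P_0n^{o(1)}$.

*The mean.* We have $\mathbf EN_k=n\mathbf EN_B(\mathbf x)$, and $\Pr[B>\varrho^+]$ is negligible. Theorem 10(i) gives $N_{2\varrho'}(\mathbf x)\le CN_{\varrho'}(\mathbf x)$ for all $\varrho'\in[\varrho,\varrho^+]$. Hence

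$$N_B(\mathbf x)/N_\varrho(\mathbf x)\le C(1+B/\varrho)^C\qquad\text{on }\{B\le\varrho^+\}.$$

The variable $\log(B/\varrho)$ is tight, and each positive moment of $B/\varrho$ is bounded. By Theorem 10(i) and uniform integrability,

$$\mathbf EN_k\sim nN_\varrho(\mathbf x)\,\mathbf E(B/\varrho)^s\sim\mu.\tag{17}$$

*Higher moments.* For $j\le q$, define the ball and the event

$$\mathcal B_j=\{\mathbf x':D(\mathbf x',\mathbf Y_j)<D(\mathbf x,\mathbf Y_j)\},\qquad\mathcal E_j=\{D(\mathbf x,\mathbf Y_j)\le r_{\varrho^+}(\mathbf Y_j)\}.$$

Let $p_j=F^{\otimes d}(\mathcal B_j)$. The events $\mathcal E_j$ are independent, each with probability $P_0n^{o(1)}$.

Off $\mathcal E_j$ we have $p_j\ge\varrho^+$, so $j$ is counted with negligible conditional probability. On $\mathcal E_j$ we have $p_j\le\varrho^+$. If in addition $\mathbf Y_j$ is typical, Lemma 9 at level $\varrho^+$ gives

$$\hat S(\mathbf x',\mathbf Y_j)\ge L-o(L)\qquad\text{for all }\mathbf x'\in\mathcal B_j\cup\{\mathbf x\}.\tag{18}$$

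We need two estimates for $i\ne j$. In both, replacing $\hat S$ by $S$ has negligible cost.

First, the balls barely overlap. Suppose that $\mathbf Y_i,\mathbf Y_j$ are typical, form a good pair, and satisfy $\mathcal E_i,\mathcal E_j$. Given these points, $S(\mathbf X,\mathbf Y_i)+S(\mathbf X,\mathbf Y_j)$ is regular and centered, with variance $2(1+a^2)L+o(L)$. By (18), Lemma 5 and $a<1$,

$$F^{\otimes d}(\mathcal B_i\cap\mathcal B_j)\le e^{-L/(1+a^2)+o(L)}\le n^{-1-c}.\tag{19}$$

Second, one center rarely lies in another ball. Fix a typical $\mathbf Y_i=\mathbf y$ satisfying $\mathcal E_i$, with $(\mathbf x,\mathbf y)$ good. Let $Z=sS(\mathbf x,\mathbf Y_j)+S(\mathbf Y_j,\mathbf y)$. By (G1), (G2) and (3),

$$\log\mathbf Ee^Z=-sauz_{\mathbf x}+\tfrac12(b^2s^2+1)L+o(L).$$

By (18), the event $\mathcal E_j\cap\{\mathbf Y_j\in\mathcal B_i\}$ forces $Z\ge(s+1)L-o(L)$, up to an event of negligible probability. Since $s(1+az_{\mathbf x}/u)=b^2s^2$, Markov's inequality gives

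$$\Pr[\mathcal E_j,\ \mathbf Y_j\in\mathcal B_i\mid\mathbf Y_i=\mathbf y]\le P_0\,n^{-1+o(1)}.\tag{20}$$

Consider the probability that $1,\dots,q$ are all counted. By Lemma 8 and (20), at a cost of $P_0^qn^{-1+o(1)}$ we may restrict to configurations in which:

- all $\mathcal E_j$ hold;
- the points $\mathbf x,\mathbf Y_1,\dots,\mathbf Y_q$ are typical and pairwise good;
- $\mathbf Y_j\notin\mathcal B_i$ whenever $i\ne j$.

For such a configuration, count the remaining $n-q$ points in each of $\mathcal B_1,\dots,\mathcal B_q$. These counts are within total variation $O(n^{-c})$ of independent Poisson variables with means $np_j$. Indeed, removing the overlaps costs $O(n^{-c})$ by (19). Poisson approximation of the resulting multinomial counts costs $O(n(\varrho^+)^2)$.

Let $\phi(p)=\Pr[\mathrm{Poisson}(np)<k]$. The same restriction changes $\mathbf E\prod_j\phi(p_j)$ by at most $P_0^qn^{-1+o(1)}$. Also, $\Pr[\bigcap_j\mathcal E_j]=P_0^qn^{o(1)}$. Therefore

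$$\Pr[1,\dots,q\text{ are all counted}]=\big(\mathbf E\phi(p_1)\big)^q+O(P_0^qn^{-c+o(1)}).$$

The case $q=1$ and (17) give $\mathbf E\phi(p_1)\sim\mu/n=P_0n^{o(1)}$. Multiplying by $n(n-1)\cdots(n-q+1)$ proves (iii). ∎

**Proof of Proposition 14.** For (i), we have $b^2=2/3$ and $\epsilon^2=L/(6d)$. Formula (2) gives, for bounded $t,s$,

$$m_t(y)=t\epsilon^2(1+2y^2)-t^2\epsilon^3\big(\tfrac43+4y^2\big)+O(\epsilon^4(1+y^2)),$$

$$\psi_{t,s}(x)=\epsilon(1-x^2)-\mathbf Em_t(Y)+2s\epsilon^2x^2+O(\epsilon^4(1+x^2)).$$

Sum over the coordinates, using $\|\mathbf x\|^2=d+z_{\mathbf x}\sqrt{2d}$. For $t\in[1/2,2]$ this yields

$$\Psi_{\mathbf x}(t,s)=-e_t+\tfrac12b^2Ls+o(\epsilon L),\qquad e_t=auz_{\mathbf x}+L\Big(\frac1{2t}+\frac t2\Big)-\frac89t^2\epsilon L.$$

The maximizing $s$ is bounded by Lemma 5. Hence $\sup_s(-s\Psi_{\mathbf x}(t,s))=e_t^2/(2b^2L)+o(\epsilon L)$. Since $\min_te_t=auz_{\mathbf x}+L-\frac89\epsilon L+o(\epsilon L)$,

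$$\frac{v(\mathbf x)^2}2=\frac{(u+az_{\mathbf x})^2}{2b^2}-\Big(\frac43+o(1)\Big)\epsilon L.$$

Theorem 10(i) and Mills' ratio give the claim.

For (ii), we use the cone argument of Stone (1977). The unit sphere is covered by at most $5^d$ open balls of radius $1/2$. So the directions around a point $\mathbf x$ split into at most $5^d$ classes, with all angles inside a class smaller than $\pi/3$.

Among the reverse neighbors of $\mathbf x$ in one class, the farthest is strictly closer to each of the others than to $\mathbf x$. A class therefore contains at most $k$ of them, and $N_{(1)}\le k5^d$ almost surely. When $\log n\ge3d$, this is at most $kn^{(\log5)/3}$. Since $(\log5)/3<\sqrt3-1=2\gamma$, the conclusion of Theorem 13(iii) fails. ∎
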